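# Optimality of Structure Decomposition for Structured Prediction: Lower Bounds and Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure regularization (Sun, 2014) trains a predictor on mini-samples cut from the training samples, and was proposed as a way to speed up training on arbitrary graphs. We determine how far any algorithm can improve on it. For conditional random fields on any bounded-degree graph, with a sufficiently large tag set and weight norm, decomposition is optimal up to a constant factor among all algorithms that read $s$ positions from each of $t$ samples. If only the total number of positions read is limited, an explicit partition formula gives the optimal risk on every connected such graph, up to a doubly logarithmic factor. With $T$ reads, the exact rates are $T^{-1/3}$ on chains and trees, $T^{-1/(r+2)}$ on $r$-dimensional grids, and $\sqrt{n/T}$ on $n$-vertex expanders. On chains, five tags suffice for the lower bound.

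## 1 Introduction

A gradient step for a conditional random field (CRF) normally processes a whole sample of $n$ positions. Sun [1] proposed to cut each sample into $\alpha$ mini-samples and to run stochastic gradient descent (SGD) on them. His analysis is stated for arbitrary graphs, and its bound on the number of updates improves by a factor of $\alpha^2$. It does not quantify the error caused by the discarded edges. Nor does it say whether a different algorithm could keep the saving and avoid that error, for example by using overlapping windows, bias corrections or adaptive exploration.

We show that, in the worst case over data, no algorithm can do so. This holds for each bounded-degree graph separately.

Training on parts of a model also appears in piecewise training [2] and stochastic composite likelihood [3]. The lower bounds we know for convex training and structured prediction count gradient calls or whole samples [4, 5, 6], so they do not show how much of a sample must be inspected. Counting the entries read follows Clarkson, Hazan and Woodruff [7], who treat unstructured classifiers. Graphs that can be cut cheaply into small pieces are called hyperfinite, and such cuts are a standard *sufficient* condition for local approximation [8, 9, 10]. Our upper bound applies this known idea.

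The closest lower-bound technique is that of Bogdanov, Obata and Trevisan [11], who hide the satisfiability of a linear system by making small sets of its equations independent. They choose the graph, whereas our graph is given and may expand weakly and unevenly. Baspin [12] shows that codes with good parameters force expanding subgraphs, and gives a converse construction on Euclidean lattices. We also use local codes on graphs [13], random linear coding [14], the rounding method of Kleinberg and Tardos [15], and the percolation method for counting connected sets [16].

This paper makes two contributions, which we believe are new:

- We prove a duality that holds on every bounded-degree graph. Either the graph has a cheap decomposition, or it carries local constraints that robustly determine a sign while hiding it from every small set of positions.
- We deduce the optimal risk of CRF training on each graph, both for a given mini-sample size and for a given total amount of reading.

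## 2 Limits of Structure Decomposition

We state the results here and prove them in Section 4.

### 2.1 Settings

Let $G=(V,E)$ have $n$ vertices, called positions, and maximum degree at most $\Delta$, where $\Delta\ge2$. The positive constants $c,C$, and those hidden in $\asymp$, depend only on $\Delta$. We write $\partial S$ for the set of edges leaving $S$.

There are $K$ tags. A sample $z=(x,y)$ consists of a gold tagging $y$ and feature vectors $x_v(k),x_e(k,k')\in\mathbb R^d$ of Euclidean norm at most 1. The score of a tagging $y'$ and the CRF loss are
$$\mathrm{sc}_w(y')=\sum_v\langle w,x_v(y'_v)\rangle+\sum_{e=uv}\langle w,x_e(y'_u,y'_v)\rangle,\qquad \mathcal L(w,z)=\log\sum_{y'}e^{\mathrm{sc}_w(y')}-\mathrm{sc}_w(y).$$
As in [1], the risk under a distribution $D$ is measured per position: $R(w)=\mathbb E_{z\sim D}\,\mathcal L(w,z)/n$.

A *trainer* is a randomized adaptive algorithm with unlimited computation. It knows $G,K,d$ and a norm bound $B$, and has a supply of independent hidden samples from $D$. One *read* reveals, for one position of one sample, the gold tag and the features of that position and its incident edges. The trainer outputs $\hat w$ with $\|\hat w\|\le B$. Its *error* is
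$$\sup_{d,D}\Big(\mathbb E R(\hat w)-\min_{\|w\|\le B}R(w)\Big).$$
We study two quantities.

- $\mathcal E_G(s,t)$ is the infimum of the error over trainers that touch at most $t$ samples and read at most $s$ positions in each.
- $\mathcal E_G(T)$ is the infimum over trainers that make at most $T\ge1$ reads in expectation.

Both are at most $\log K$, because $R(0)=\log K$. We call $(K,B)$ *adequate for $\psi>0$* if
$$K\ge(2+1/\psi)^C\quad\text{and}\quad B\ge C\log K$$
for a sufficiently large $C$. Thus $O(\log(2+1/\psi))$ bits per tag are enough, however large the graph is.

### 2.2 Training by Structure Decomposition

**Definition 1 (Decomposition costs).** For a partition $\mathcal P$ of $V$, let $\mathrm{cut}(\mathcal P)$ be the number of edges between different parts. Put
$$h_G(s)=\frac1n\min_{\mathcal P:\ \max|P|\le s}\mathrm{cut}(\mathcal P),\qquad \Psi_G(T)=\frac1n\min_{\mathcal P}\Big(\mathrm{cut}(\mathcal P)+\frac1{\sqrt T}\sum_{P\in\mathcal P}|P|^{3/2}\Big).$$

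**Proposition 2 (Risk vs. decomposition).** SGD on the mini-samples of a fixed partition gives
$$\mathcal E_G(s,t)\le CB\big(h_G(s)+t^{-1/2}\big),\qquad \mathcal E_G(T)\le CB\,\Psi_G(T).$$

The first bound samples a part with probability proportional to its size. The second uses the square root of its size.

### 2.3 Locks on Structures

A *constraint system* on a graph specifies the allowed tags at each vertex and the allowed pairs at each edge. Let $\mathrm{viol}(y)$ count the vertices and edges where $y$ is not allowed. The *view* of a vertex consists of its own constraint and those of its incident edges. A special tag $\bot$ and the pair $(\bot,\bot)$ are always allowed. Put $\Lambda=22\Delta$.

**Definition 3 (Lock).** Let $a,s,\tau$ be positive integers. An $(a,s,\tau)$-*lock* consists of fixed maps $\sigma_v$ from tags to $\{-1,0,1\}$ with $\sigma_v(\bot)=0$, and a random constraint system for each sign $b\in\{\pm1\}$. With $\mathrm{wrong}(y)=|\{v:\sigma_v(y_v)=-b\}|$, we require:

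- **(L1)** There is always a tagging $y^*$ with $\mathrm{viol}(y^*)=\mathrm{wrong}(y^*)=0$ and exactly $a\tau$ nonzero signs.
- **(L2)** The joint law of any $s$ or fewer views does not depend on $b$.
- **(L3)** $\mathbb E\max_y[\mathrm{wrong}(y)/a-\Lambda\,\mathrm{viol}(y)]\le\tau/20$.
- **(L4)** For each set $X$ of constraints, at most $K^{\Lambda(|X|+\tau)}$ taggings violate exactly $X$.

So $s$ views reveal nothing about $b$, yet reversing a large share of the signs takes on the order of $\tau$ violations. The next theorem is the main construction.

**Theorem 4 (Decomposition vs. locks).** Let $H$ have maximum degree at most $\Delta$. Let $1\le a\le s$ be integers, let $0<\gamma\le1/a$, and let $K\ge(2/\gamma)^C$. There is an integer $\tau\ge0$ with both of the following properties.

1. $V(H)$ has a partition $\mathcal P$ into a possibly empty set $U$ and parts of size at most $s$, such that
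$$\mathrm{cut}(\mathcal P)+|U|/a\le8(\Delta+2)\tau+\gamma|V(H)|.\tag{1}$$
2. If $\tau>0$, some subgraph of $H$ has an $(a,s,\tau)$-lock.

**Lemma 5 (Risk vs. locks).** Suppose vertex-disjoint subgraphs $H_i$ of $G$ have $(a_i,s_i,\tau_i)$-locks, with the $a_i$ distinct. Put $\delta=\sum_i\tau_i/n$, and assume $K\ge5$ and $B\ge C\log(K/\delta)$. A trainer has error at least $c\min\{B\delta,\log K\}$ if either

- it makes at most $\min_i s_ia_i^2$ reads in expectation, or
- it reads at most $\min_i s_i$ positions of each sample.

**Corollary 6 (Risk vs. expansion).** Let $1\le a\le s$ be integers such that $|\partial S|\ge|S|/a$ whenever $|S|\le s$. If $(K,B)$ is adequate for $1/a$ and $T\le sa^2$, then $\mathcal E_G(T)\ge c\min\{B/a,\log K\}$.

### 2.4 Optimality at Every Mini-Sample Size

**Theorem 7 (Risk vs. mini-sample size).** Let $s,t\ge1$ be integers, and let $(K,B)$ be adequate for $\psi=h_G(s)+t^{-1/2}$. Then
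$$\mathcal E_G(s,t)\asymp\min\{B\psi,\log K\}.$$

The same $s$ appears in both bounds. Take $s=n/\alpha$ and a target error $\varepsilon\le c\log K$. The theorem requires $h_G(n/\alpha)=O(\varepsilon/B)$, however many updates are made. It also requires $\Omega(B^2/\varepsilon^2)$ updates for every $\alpha$, and that many already suffice when $\alpha=1$.

The factor $\alpha^2$ in [1, Proposition 11] arises when the gradient bound shrinks with the mini-sample while the tolerance and curvature constants stay fixed. Theorem 7 shows that it does not give a worst-case reduction in the updates needed for a given per-position risk. The available saving is the factor $\alpha$ in the size of each update.

### 2.5 Optimal Acceleration of Training

A trainer might instead read a few samples deeply and many others lightly. The next theorem covers all such strategies.

**Theorem 8 (Risk vs. total work).** Let $G$ be connected, let $T\le(n-1)^3$, and let $(K,B)$ be adequate for $\Psi=\Psi_G(T)$. Then
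$$c\min\Big\{\frac{B\Psi}{\log\log(16+1/\Psi)},\ \log K\Big\}\le\mathcal E_G(T)\le C\min\{B\Psi,\log K\}.$$

The same bounds hold for minimizing the empirical risk of a stored training set with random access.

## 3 Examples

The doubly logarithmic factor disappears on the usual structures.

**Corollary 9 (Standard structures).** In each case below, $\mathcal E_G(T)\asymp\min\{B\psi,\log K\}$ whenever $(K,B)$ is adequate for $\psi$.

| Structure | Range of $T$ | $\psi$ |
|---|---|---|
| Tree | $T\le(n-1)^3$ | $T^{-1/3}$ |
| Grid $\{1,\dots,N\}^r$ | $T\le(N/4)^{r+2}$ | $T^{-1/(r+2)}$ |
| $\phi$-expander, $\phi\le1$ | $n/\phi^2\le T\le\lfloor n/2\rfloor^3$ | $\sqrt{n/T}$ |

Here a $\phi$-expander satisfies $|\partial S|\ge\phi|S|$ for $|S|\le n/2$. Its rate is that of SGD on whole samples, so no trainer gains more than a constant factor there.

For chains, the tag set need not grow.

**Proposition 10 (Chains with five tags).** Let $G$ be a path, and let $K\ge5$, $T\le(n/6)^3$ and $B\ge C\log(KT)$. Then
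$$\mathcal E_G(T)\asymp\min\{BT^{-1/3},\log K\}.$$

In this range, error $\varepsilon$ costs $\Theta(B^3/\varepsilon^3)$ reads, and mini-samples of length $\Theta(B/\varepsilon)$ attain it.

## 4 Proofs

We use the following standard result.

**Theorem 11 (Projected SGD [17]).** Let $f$ be convex on the Euclidean ball of radius $B$, with unbiased stochastic gradients of second moment at most $\Gamma^2$. Run $t$ projected SGD steps from the origin with step size $B/(\Gamma\sqrt t)$. The average iterate has expected suboptimality at most $B\Gamma/\sqrt t$.

### Proof of Proposition 2

Let $\mathcal L_P$ be the loss of the mini-sample on $G[P]$. On the ball,
$$\Big|\mathcal L-\sum_P\mathcal L_P\Big|\le2B\,\mathrm{cut}(\mathcal P),\qquad\|\nabla\mathcal L_P\|\le(\Delta+2)|P|.$$
At each step take a fresh sample, pick $P$ with probability $p_P$, and use the gradient $\nabla\mathcal L_P/(np_P)$. By Theorem 11, the error is at most
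$$\frac{4B\,\mathrm{cut}(\mathcal P)}n+\frac{(\Delta+2)B}{n\sqrt t}\Big(\sum_P\frac{|P|^2}{p_P}\Big)^{1/2}.$$
The choice $p_P=|P|/n$ gives the first bound.

For the second, put $Z=\sum|P|^{1/2}$, $W=\sum|P|^{3/2}$ and $p_P=|P|^{1/2}/Z$. A step costs $W/Z$ reads in expectation. If $TZ\ge W$, take $t=\lfloor TZ/W\rfloor$. The second term is then at most $CBW/(n\sqrt T)$. Otherwise Cauchy–Schwarz gives $n^2\le WZ<W^2/T$, and the output $0$ suffices, since its error is at most $(\Delta+2)B$. ∎

### Proof of Theorem 4

**Step 1: the partition.** While the remaining graph has a set $S$ with $|S|\le s$ and $|\partial S|<\gamma|S|$, remove $S$ and make it a part. This cuts at most $\gamma|V(H)|$ edges. If nothing remains, take $\tau=0$ and $U=\emptyset$. Otherwise let $H'=(V',E')$ be the remaining graph. From now on boundaries are taken in $H'$, and
$$|\partial S|\ge\gamma|S|\qquad\text{whenever }|S|\le s.\tag{2}$$

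Choose vertex masses $\pi$ that maximize $\pi(V')$ subject to
$$0\le\pi_v\le1/a,\qquad\pi(S)\le|\partial S|\quad\text{for }|S|\le s.$$
The constant mass $\gamma$ is feasible, so $\pi(V')\ge\gamma|V'|$. Linear programming duality gives $\nu_S,r_v\ge0$, indexed by these small sets and by the vertices, with
$$g_v:=\sum_{S\ni v}\nu_S\ge1-r_v,\qquad\sum_e\ell_e+\frac1a\sum_vr_v=\pi(V'),\qquad\ell_e:=\sum_{S:\,e\in\partial S}\nu_S.$$

Draw $\vartheta$ uniformly from $[1/2,1]$ and let $U=\{v:g_v<\vartheta\}$. Give each $S$ an independent exponential clock of rate $\nu_S$. Group the vertices outside $U$ according to the earliest set containing them. The groups have size at most $s$.

We have $\Pr(v\in U)\le2r_v$. An edge $e=uv$ leaves $U$ with probability at most $2|g_u-g_v|\le2\ell_e$. If $g_u,g_v\ge1/2$, the earliest set meeting $\{u,v\}$ contains only one of them with probability at most $2\ell_e$. Hence some outcome, together with the removed parts, satisfies
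$$\mathrm{cut}(\mathcal P)+|U|/a\le4\pi(V')+\gamma|V(H)|.\tag{3}$$

**Step 2: blocks and roots.** In each component of $H'$ of mass at least 1, take a rooted spanning tree and repeatedly detach a lowest subtree of mass at least 1. Call these subtrees *clusters*. Each has mass at most $\Delta+1$, and the leftover has mass below 1. A component of mass below 1 forms a single cluster. The number $\tau_0$ of clusters satisfies
$$\gamma|V'|\le\pi(V')\le(\Delta+2)\tau_0,\tag{4}$$
and $H'$ has at most $\tau_0$ components.

Every cluster has at least $a$ vertices. This follows from $\pi_v\le1/a$ if its mass is at least 1. Otherwise it is a component, which has more than $s$ vertices by (2). In each cluster choose a connected *block* of exactly $a$ vertices and a *root* in that block. Let $Q$ be the set of roots.

If $|S|\le s$, at most $\pi(S)\le|\partial S|$ clusters lie inside $S$. Every other cluster meeting $S$ contains an edge of $\partial S$. Therefore
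$$|Q\cap S|\le2|\partial S|\qquad\text{whenever }|S|\le s.\tag{5}$$

**Step 3: local equations.** Let $q$ be the largest power of 2 with $2q^{6\Delta}+1\le K$. By the assumption on $K$ and by (4), we may assume
$$K\le q^{7\Delta},\qquad q\ge\max\{240^{40},16\Delta/\gamma\},\qquad|V'|+|E'|\le q\tau_0.$$
Put six variables over $\mathbb F_q$ on each edge. At each vertex $v$, draw a uniform $3\deg v\times6\deg v$ matrix $M_v$ acting on the incident variables. At each root draw one further uniform row $\rho_v$. All draws are independent. Together the $M_v$ form a *square* matrix $M$ of order $6|E'|$.

A *dependency* is a coefficient vector whose combination of these rows vanishes. Its *support* is the set of vertices having a nonzero coefficient. Let $e(S)$ count the edges inside $S$. For fixed coefficients with support $S$, the combination is uniform on the $6e(S)+6|\partial S|$ coordinates touching $S$. There are $6e(S)+3|\partial S|+|Q\cap S|$ rows at $S$. Thus
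$$\mathbb E\,\#\{\text{dependencies with support }S\}\le q^{|Q\cap S|-3|\partial S|}.\tag{6}$$

Call a root $v$ *bad* if it lies in a connected support of size at most $s$. By (5) and (6), this has probability at most $\sum_Sq^{-|\partial S|}$, summed over connected $S\ni v$ with $|S|\le s$.

To bound the sum, delete each edge independently with probability $p=\gamma/\Delta\le1/2$. By (2), $e(S)\le|\partial S|/(2p)$. So the component of $v$ equals $S$ with probability at least
$$(1-p)^{e(S)}p^{|\partial S|}\ge(p/2)^{|\partial S|}.$$
These events are disjoint, so $\sum_S(p/2)^{|\partial S|}\le1$. Since $q\ge16/p$ and $|\partial S|\ge1$, a root is bad with probability at most $1/8$. With probability at least $3/4$, at most half the roots are bad.

For the rows of $M$ alone, (6) holds without $|Q\cap S|$. Since $M$ is square, its number of dependencies, including zero, is $|\ker M|$. At most $2^{\tau_0}$ vertex sets have any given boundary. Hence
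$$\mathbb E|\ker M|\le\sum_{S\subseteq V'}q^{-3|\partial S|}\le2^{\tau_0}(1+q^{-3})^{|E'|}\le(2e)^{\tau_0}.$$
With probability at least $1/2$, we have $|\ker M|\le11^{\tau_0}$.

Fix matrices with both properties. From now on, "root" and "block" refer only to the roots that are not bad and to their blocks. Let $\tau\ge\tau_0/2$ be their number. Equations (3) and (4) give (1).

**Step 4: the lock.** Given $b$, draw a uniform assignment $\zeta$ to all edge variables, and write $\zeta_v$ for its restriction to the edges at $v$. Put $c_v=M_v\zeta_v$. At each root put $u_v^{b}=\rho_v\zeta_v$, and draw $u_v^{-b}\in\mathbb F_q$ uniformly and independently.

The tags at $v$ are $\bot$, the pairs $(\xi,\sigma)\in\mathbb F_q^{6\deg v}\times\{\pm1\}$, and spare tags that are never allowed. A pair is allowed at $v$ when

- $M_v\xi=c_v$;
- $\sigma=1$, if $v$ is in no block;
- $\rho_v\xi=u_v^{\sigma}$, if $v$ is a root.

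An edge allows $(\bot,\bot)$. It also allows two pairs that agree on its six variables and, when both ends lie in one block, agree on $\sigma$. Set $\sigma_v(\xi,\sigma)=\sigma$ on blocks, and let all other signs be zero.

*Property (L1).* Use $(\zeta_v,b)$ on blocks and $(\zeta_v,1)$ elsewhere.

*Property (L2).* Let $|S|\le s$. A dependency supported within $S$ splits into dependencies on the connected components of its support, so it involves no remaining root. The rows $\rho_v$ at the roots in $S$ are therefore independent modulo the rows of the $M_v$, $v\in S$. It follows that, for either $b$, the values $u_v^{\pm1}$ in $S$ are jointly uniform and independent of $(c_v)_{v\in S}$. The law of $(c_v)$ does not depend on $b$, and the edge constraints are fixed.

*Property (L4).* Let $X(y)$ be the set of constraints that $y$ violates when the root equations $\rho_v\xi=u_v^\sigma$ are ignored. We claim that
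$$\#\{y:X(y)=X\}\le K^{2|X|}44^{\tau_0}.\tag{7}$$
Let $W$ consist of the vertices in $X$ and the ends of the edges in $X$. Record the tags on $W$, whether one fixed vertex of each component has tag $\bot$, and the value of $\sigma$ at each root (say 1 if its tag is not a pair). There are at most $K^{2|X|}4^{\tau_0}$ records.

Every edge with an end outside $W$ is satisfied. Following such edges shows that the record determines which vertices have tag $\bot$, and the $\sigma$ of every pair. Now subtract the vectors $\xi$ of two taggings with the same $X$ and the same record, using zero at vertices without a pair. The differences vanish on $W$, agree across every edge, and are annihilated by every $M_v$. They define an element of $\ker M$. So each record belongs to at most $11^{\tau_0}$ taggings, which proves (7).

The set $X(y)$ is contained in the full violation set. Hence at most $(2K^2)^{|X|}44^{2\tau}\le K^{3|X|+\tau}$ taggings have full violation set $X$.

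*Property (L3).* Let $F(y)$ count the roots whose tag is a pair with $\rho_v\xi=u_v^{-b}$. For fixed $y$ and $\zeta$, the set $X(y)$ is determined and $\mathbb E\,q^{F(y)}\le2^{\tau_0}$. By (7),
$$\mathbb E\sum_yq^{F(y)}K^{-3|X(y)|}\le88^{\tau_0}(1+1/K)^{|V'|+|E'|}\le240^{\tau_0}.$$
Jensen's inequality, $K\le q^{7\Delta}$ and $|X(y)|\le\mathrm{viol}(y)$ give
$$\mathbb E\max_y\big[F(y)-21\Delta\,\mathrm{viol}(y)\big]\le\tau_0\log_q240\le\tau/20.$$
A block with a wrong sign either contains a violated constraint or has its root counted by $F$. Thus $\mathrm{wrong}(y)/a\le F(y)+\mathrm{viol}(y)$, and (L3) follows. ∎

### Proof of Lemma 5

Put $\tau=\sum\tau_i$ and
$$\omega=\frac B2,\quad\eta=\frac1{4\Lambda},\quad N_i=\Big\lceil\frac{4a_i^2\tau_i}{\tau}\Big\rceil,\quad\mu=\Big\lceil2\max\Big\{1,\frac{B\delta}{\log K}\Big\}\Big\rceil^{-1},\quad g=\mu\eta\omega\delta.$$
Then $g\asymp\min\{B\delta,\log K\}$. The weights are $w_0$ and $w_{ij}$ for $1\le j\le N_i$. Draw independent uniform signs $b_{ij}$. Given these signs, $D$ is a mixture of two kinds of samples.

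**Anchor samples** have probability $1-\mu$. Their edge features vanish. At every position, $\bot$ scores $\beta w_0$, where $\beta=\log(K-1)/\omega\le1$, and the other tags score zero. A fair coin decides whether all gold tags are $\bot$ or all equal one fixed other tag. The expected loss per position is
$$A(w_0)=\log(K-1+e^{\beta w_0})-\frac{\beta w_0}2=A(\omega)+\log\cosh\frac{\beta(w_0-\omega)}2.$$
Put $R_0=(1-\mu)A(\omega)$. For $K\ge5$ we have $\log\cosh(\frac14\log(K-1))\ge\frac1{30}\log K$. Also $\mu\omega\delta\le\frac14\log K$. Hence
$$(1-\mu)A(w_0)\ge R_0+g/4\qquad\text{if }w_0\le\omega/2.\tag{8}$$

**Lock samples** have probability $\mu$, and all their gold tags are $\bot$. Independently for each $i$, choose $j=j_i$ uniformly from $\{1,\dots,N_i\}$ and draw the lock on $H_i$ with sign $b_{ij}$. The score on $H_i$ is
$$\frac12\Big[-w_0\,\mathrm{viol}(y')+\sum_{v\in H_i}\Big(\frac{\eta w_0}{a_i}|\sigma_v(y'_v)|-w_{ij}\sigma_v(y'_v)\Big)\Big].$$
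At positions outside the $H_i$, the tag $\bot$ scores zero and every other tag scores $-w_0/2$. All remaining edges score zero. Every feature has norm at most 1, and the partition function factors over the $H_i$ and the outside positions.

**A good weight vector.** Let $w_0^\circ=\omega$ and $w_{ij}^\circ=b_{ij}\eta\omega/a_i$. The $a_i$ are distinct, so $\sum N_i/a_i^2\le6$ and $\|w^\circ\|\le B$. The score of $w^\circ$ on $H_i$ is
$$\eta\omega\big[\mathrm{wrong}(y')/a_i-\Lambda\,\mathrm{viol}(y')\big]-\frac\omega4\mathrm{viol}(y').$$
By (L4),
$$\sum_{y'}e^{-\omega\,\mathrm{viol}(y')/4}\le K^{\Lambda\tau_i}\big(1+K^\Lambda e^{-\omega/4}\big)^{|V(H_i)|+|E(H_i)|}.$$
Together with (L3), this bounds the expected per-position loss of a lock sample by
$$\frac{\eta\omega\delta}{20}+\Lambda\delta\log K+(\Delta+1)K^\Lambda e^{-\omega/4}\le\frac{\eta\omega\delta}{16},$$
where we used $B\ge C\log(K/\delta)$. Thus $R(w^\circ)\le R_0+g/16$.

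**The trainer.** When the trainer first touches a sample, tell it the kind of the sample and its indices $j_i$. Call $(i,j)$ *opened* if the trainer reads more than $s_i$ positions of $H_i$ in some sample with $j_i=j$. Let $o_i$ count the opened pairs with first index $i$, and put
$$f=\sum_i\frac{\tau_i}\tau\cdot\frac{o_i}{N_i}\le\sum_i\frac{o_is_i}{4s_ia_i^2}.$$
The number of reads is at least $\sum o_is_i$. So the first hypothesis on the trainer gives $\mathbb Ef\le1/4$, and the second gives $f=0$.

Fix the trainer's coins. Up to a factor independent of the signs, the likelihood of a transcript is a product, over the drawn locks, of the probabilities of the observed views. By (L2) it does not depend on any unopened sign. Those signs are therefore uniform given the transcript.

Keeping only the all-$\bot$ tagging or $y^*$ on each $H_i$ shows that a lock sample has
$$\mathcal L(w,z)\ge\sum_i\frac{\tau_i}2\max\{0,\ \eta w_0-a_ib_{ij_i}w_{ij_i}\}.$$
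For an unopened pair, the corresponding term has conditional expectation at least $\tau_i\eta\hat w_0/2$. If $\hat w_0>\omega/2$, this gives
$$\mathbb E[R(\hat w)\mid\text{transcript}]\ge R_0+(1-f)g/4.$$
If $\hat w_0\le\omega/2$, the same inequality follows from (8). Hence $\mathbb ER(\hat w)\ge R_0+3g/16$, and for some choice of signs the error is at least $g/8$. ∎

The argument also applies to a stored training set with random access. List the two anchor labelings and the index tuples $(j_i)$ in their exact proportions, draw each lock once, and take expectations over that draw.

### Proof of Corollary 6

Apply Theorem 4 to $G$ with $\gamma=1/(4a)$. Summing the boundaries of the small parts gives $2\,\mathrm{cut}(\mathcal P)\ge(n-|U|)/a$. The left side of (1) is thus at least $n/(2a)$, so $\tau\ge cn/a$. Now apply Lemma 5. ∎

### Proof of Theorem 7

The upper bound follows from Proposition 2. Write $h=h_G(s)$.

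Suppose first that $h\ge t^{-1/2}$. Apply Theorem 4 to $G$ with $a=1$ and $\gamma=h/(2\Delta)$. Splitting $U$ into singletons cuts at most $\Delta|U|$ further edges. By (1),
$$hn\le8\Delta(\Delta+2)\tau+hn/2.$$
So $\tau\ge chn$, and Lemma 5 gives the lower bound.

Otherwise we use the usual hidden-coordinate argument. Draw independent uniform signs $b_1,\dots,b_{16t}$. A sample has a uniform index $j$ and zero edge features. At every position, two tags named $+1$ and $-1$ score $w_j$ and $-w_j$, the others score zero, and the gold tag is $b_j$. The loss per position is
$$\log K+\chi(w_j)-b_jw_j,\qquad\chi(u)=\log\Big(1+\frac{2\cosh u-2}K\Big)\ge0.$$
Put $\theta=\min\{B/(4\sqrt t),\log K\}$. The function $\chi$ is convex, with $\chi(0)=0$ and $\chi(\log K)\le\log2$. Hence $\chi(\theta)\le\theta/2$, and the feasible vector $\theta b$ has risk at most $\log K-\theta/2$.

The trainer sees at most $t$ indices. An unseen index has conditional expected loss at least $\log K$. A seen index has loss at least $\log K-\min\{|\hat w_j|,\log K\}$. Its expected risk is therefore at least
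$$\log K-\frac{\min\{B\sqrt t,\ t\log K\}}{16t}\ge\log K-\theta/4.$$
The error is at least $\theta/4$. ∎

### Proof of Theorem 8

The upper bound follows from Proposition 2.

If $\Psi\le16T^{-1/3}$, apply Corollary 6 with $a=s=\lceil T^{1/3}\rceil<n$. Its hypothesis holds because $G$ is connected, and $1/a\ge\Psi/32$.

Now assume $\Psi>16T^{-1/3}$. The singleton partition shows that $\Psi\le\Delta$. Let $k\ge0$ be the least integer with $2^k\ge8/\Psi$. For the levels $0\le i\le k$, put
$$a_i=2^i,\qquad s_i=\lceil T/a_i^2\rceil,\qquad L=\lceil\log_2(k+2)\rceil,\qquad\gamma=\frac{\Psi}{16(\Delta+4)L}.$$
Since $a_k\le\max\{1,16/\Psi\}\le T^{1/3}$, we have $a_i\le s_i$, $\sqrt{s_i/T}\le2/a_i$ and $\gamma\le1/a_i$.

We run a binary search over the levels for all vertices at once, starting from $(V,\{0,\dots,k\})$. Given a vertex set $W$ and a nonempty interval $I$, let $i$ be a median of $I$. Apply Theorem 4 to $G[W]$ with parameters $a_i,s_i,\gamma$, obtaining $\mathcal P_i,U_i,\tau_i$. The vertices of $U_i$ *fail* level $i$, and the other vertices of $W$ *pass* it. Recurse on
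$$(U_i,\{j\in I:j<i\})\qquad\text{and}\qquad(W\setminus U_i,\{j\in I:j>i\}).$$
Each level is used once. The recursion has at most $L$ layers, and the sets $W$ within one layer are disjoint.

Delete every edge cut by some $\mathcal P_i$ and every edge touching $U_0$. Partition $V$ into the resulting components. By induction, the component of $v$ lies inside every set $W$ on the search path of $v$. So it has size at most $s_i$ whenever $v$ passes level $i$.

A vertex in a component $P$ contributes $\sqrt{|P|/T}$ to the size term in Definition 1. Its search ends in one of three ways.

- It passes level $k$. It then contributes at most $2/a_k\le\Psi/4$.
- It passes level $i-1$ and fails level $i$. It then contributes at most $4/a_i$.
- It fails level 0. It then contributes at most 1 and accounts for at most $\Delta$ further deleted edges.

Summing and using (1),
$$n\Psi\le\frac{n\Psi}4+(\Delta+4)\sum_i\Big(\mathrm{cut}(\mathcal P_i)+\frac{|U_i|}{a_i}\Big)\le\frac{5n\Psi}{16}+C\sum_i\tau_i.$$
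Some layer therefore has $\sum\tau_i\ge cn\Psi/L$. Its locks lie on disjoint subgraphs, have distinct $a_i$, and satisfy $s_ia_i^2\ge T$. Lemma 5 completes the proof, since $L\le C\log\log(16+1/\Psi)$. ∎

### Proof of Corollary 9

We combine Corollary 6 with Proposition 2.

For a tree, take $a=s=\lceil T^{1/3}\rceil$. Repeatedly detaching a lowest subtree with at least $a$ vertices gives parts of size at most $\Delta a$ and cuts at most $n/a$ edges.

For the grid, take $a=\lceil T^{1/(r+2)}\rceil$ and $s=a^r\le n/2$. The edge-isoperimetric inequality [18] gives $|\partial S|\ge|S|^{1-1/r}$ for $|S|\le n/2$. Partitioning into boxes of side at most $a$ cuts at most $rn/a$ edges.

For the expander, take $s=\lfloor n/2\rfloor$ and $a=\lceil\sqrt{T/s}\rceil$, so that $1/\phi\le a\le s$. The upper bound uses the partition with one part. ∎

### Proof of Proposition 10

The upper bound is the one for trees. Put $s=\lceil T^{1/3}\rceil$ and $a=2s+2\le n$. Take $\tau=\lfloor n/a\rfloor$ disjoint subpaths with $a$ vertices each. Independently on each subpath, draw uniform edge signs $r_e$ conditioned on $\prod r_e=b$.

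Use the tag $\bot$ and the four tags $(\xi,\sigma)\in\{\pm1\}^2$, the latter with sign $\sigma$. Any other tag is forbidden. A pair must have $\xi=1$ at the first vertex and $\xi=\sigma$ at the last. An edge allows $(\bot,\bot)$ and the transitions $(\xi,\sigma)\to(r_e\xi,\sigma)$.

Each subpath has exactly two taggings without violations: all $\bot$, and one with $\sigma=b$ throughout. This gives (L1). It also gives $\mathrm{wrong}/a\le\mathrm{viol}$, and hence (L3). Any $s$ views reveal at most $2s<a-1$ edge signs, which gives (L2). On a subpath with a violation, the tags at the violated constraints determine all the others. So at most $2^\tau K^{2|X|}$ taggings violate exactly $X$, which gives (L4).

Apply Lemma 5 with $\delta\ge1/(2a)$. ∎

## 5 Conclusions

On every bounded-degree graph, the cost of the best decomposition also limits every other way of training a CRF from partial reads. The match is within a constant factor for each mini-sample size, and within a doubly logarithmic factor for total work.

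The bounds concern the log-loss of the returned CRF under worst-case distributions. They do not exclude better results for correctly specified models, for small weights, or for tagging accuracy. We leave open whether the doubly logarithmic factor in Theorem 8 is needed, and whether a fixed tag set suffices on all graphs, as it does on chains.

## References

1. X. Sun. Structure regularization for structured prediction: theories and experiments. arXiv:1411.6243, 2014.
2. C. Sutton and A. McCallum. Piecewise training for undirected models. *UAI*, 2005.
3. J. Dillon and G. Lebanon. Statistical and computational tradeoffs in stochastic composite likelihood. arXiv:1003.0691, 2010.
4. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
5. A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. arXiv:1410.0723, 2014.
6. K. Bello, A. Ghoshal and J. Honorio. Minimax bounds for structured prediction. arXiv:1906.00449, 2019.
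7. K. Clarkson, E. Hazan and D. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 2012.
8. A. Hassidim, J. Kelner, H. Nguyen and K. Onak. Local graph partitions for approximation and testing. *FOCS*, 2009.
9. I. Newman and C. Sohler. Every property of hyperfinite graphs is testable. *SIAM J. Comput.*, 2013.
10. M. Romero, M. Wrochna and S. Živný. Treewidth-pliability and PTAS for Max-CSPs. *SODA*, 2021.
11. A. Bogdanov, K. Obata and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.
12. N. Baspin. On combinatorial structures in linear codes. arXiv:2309.16411, 2023.
13. R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Inf. Theory*, 1981.
14. T. Ho et al. A random linear network coding approach to multicast. *IEEE Trans. Inf. Theory*, 2006.
15. J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
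16. H. Kesten. *Percolation Theory for Mathematicians*. Birkhäuser, 1982.
17. A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
18. B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 1991.
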